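# Which Norms Admit Newton–Schulz?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim and Oh (2026) base their analysis of Muon on one fact: a polynomial step of degree $2\kappa+1$ converges with order $\kappa+1$ to the steepest-descent direction of the operator norm. We determine how far this fact extends, allowing any norm on a Euclidean space and any odd polynomial map of its coordinates. If such an iteration exists, then every vector has a singular value decomposition, and the iteration is the Taylor Newton–Schulz step. For cubic maps the same conclusion follows from any convergence that is faster than geometric. We then classify the norms that occur. They are blockwise maxima of operator norms on ten matrix families, three exceptional norms of rank three, and norms of rank at most two defined by an eikonal equation. The last class contains infinitely many examples in which vectors with equal singular values need not be related by a symmetry. Muon's convergence rate holds for all these norms. The list excludes the tensor spectral norm and the operator norms of convolution filters and of triangular matrices.

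## 1 Introduction

Muon (Jordan et al., 2024) moves a weight matrix along the polar factor of its momentum, which is the steepest-descent direction for the operator norm. Steepest descent makes sense in every norm. What makes the operator norm practical is that its direction can be computed by repeating one polynomial step, such as $X\mapsto(3X-XX^\top X)/2$.

Kim and Oh (2026) turn this into a convergence theorem. They show that $q$ Newton–Schulz steps of degree $2\kappa+1$ leave an error of at most $\delta^{(\kappa+1)^q}$, where $\delta<1$ depends on the input, and they insert this error into a descent argument. The descent argument works in any norm. The reach of their result therefore depends on where the error bound can hold.

**Research questions.**

- Can another polynomial map of the same degree, possibly one that ignores singular vectors, match or improve the order $\kappa+1$?
- Which other norms admit such an iteration? Is there one for tensors, convolution filters or triangular matrices?
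- Must such a norm have a symmetry group that plays the role of $U$ and $V$ in $U\Sigma V^\top$?

Our contributions are as follows.

- **Rigidity and a lower bound (Theorem 1).** An iteration of degree $2\kappa+1$ and order $\kappa+1$ forces a singular value decomposition, and it is unique. For a norm without this structure, every odd cubic iteration that computes the steepest-descent direction is at best geometrically convergent on some input.
- **Classification (Theorem 2).** We list all norms with such an iteration. Every irreducible block of rank at least four is a space of matrices with its operator norm.
- **New geometries for Muon (Theorem 3 and Section 5).** The rate of Kim and Oh holds on the whole list. This includes explicit Clifford norms that answer the third question negatively.

## 2 Related work

**Muon and the choice of norm.** Bernstein and Newhouse (2024) propose designing optimizers by choosing a norm for each layer and computing its duality map. Kovalev (2025) analyzes momentum methods in general norms when this map is exact. For matrices, Li and Tsuchiya (2026) and Chang et al. (2026) give finite-step guarantees that need no lower bound on singular values. Massena et al. (2026) approximate Schatten-$p$ directions by finite compositions of fitted polynomials.

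**Optimal iterations.** The Taylor iterations go back to Kovarik (1970) and Björck and Bowie (1971), and their residual bounds to Kenney and Laub (1991). Greco et al. (2012) prove that Padé iterations for the sign function have the least degree for their order. Amsel et al. (2025) find optimal polynomial compositions on an interval. These results optimize a scalar function applied to a given spectral decomposition.

**Spectral decompositions beyond matrices.** Singular value decompositions are known for Jordan triple systems (Loos, 1977) and Cartan decompositions (Lewis, 2000). Dorfmeister and Neher (1983) attach triple products to isoparametric hypersurfaces. Our Clifford examples use the quartics of Ferus, Karcher and Münzner (1981). Our classification uses the structure theory of Terng (1985) and the theorem of Thorbergsson (1991).

**Key distinctions.** We assume no spectral decomposition, symmetry group, algebraic identity or gradient structure. We derive the needed structure from convergence of the iteration. To our knowledge, this converse and the resulting classification are new.

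## 3 Preliminaries

### 3.1 Notations

Let $V$ be a real inner product space of finite dimension $d\ge1$, with Euclidean length $|x|$. Let $\|\cdot\|$ be any norm on $V$, with unit ball $K$. The dual norm and the set of steepest-descent directions are

$$\|x\|_*=\max_{y\in K}\langle x,y\rangle,\qquad F(x)=\{y\in K:\langle x,y\rangle=\|x\|_*\}.$$

Thus $F$ is the subdifferential of $\|\cdot\|_*$. We write $N^q$ for the $q$-fold iterate of a map $N$.

### 3.2 Problem Setting: Dualizing Iterations

**Definition 1.** An odd polynomial map $N:V\to V$ is *dualizing* if, for every $x$ in some neighborhood $\Omega$ of $0$, the sequence $N^q(x)$ converges to a point $P(x)\in F(x)$.

- It is *superlinear* if $\|N^q(x)-P(x)\|^{1/q}\to0$ for every $x\in\Omega$.
- For an integer $\kappa\ge1$, it is a *$\kappa$-Newton–Schulz map* if $\deg N\le2\kappa+1$, $\Omega=K$, and for some constant $C$,
$$\|N(x)-P(x)\|\le C\,\|x-P(x)\|^{\kappa+1}\qquad(x\in K).\tag{1}$$

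For matrices with the operator norm, $P$ is the polar factor. Inequality (1), with $C=2^{\kappa+1}$, is then the case $q=1$ of Theorem 2 of Kim and Oh.

### 3.3 Newton–Schulz polynomial

Put
$$p_\kappa(\lambda)=\sum_{s=0}^{\kappa}4^{-s}\binom{2s}{s}(1-\lambda)^s,\qquad n_\kappa(t)=t\,p_\kappa(t^2),\qquad a_\kappa=p_\kappa(0)>1.$$

**Proposition 1.** We have $n_\kappa(1)=1$ and $n_\kappa'(t)=a_\kappa(1-t^2)^\kappa$. For $t\in[0,1]$,
$$0\le1-n_\kappa^q(t)\le(1-t^2)^{(\kappa+1)^q}.$$

These facts are known; Appendix A recalls the proof.

### 3.4 Newton–Schulz spaces

A *frame* is a family of nonzero, pairwise orthogonal vectors $c_1,\dots,c_k$ such that, for all $t\in\mathbb R^k$,
$$\Big\|\sum_i t_ic_i\Big\|=\max_i|t_i|,\qquad\Big\|\sum_i t_ic_i\Big\|_*=\sum_i|t_i|\,|c_i|^2 .$$

**Definition 2.** $V$ is a *Newton–Schulz space* if there is a homogeneous cubic map $\Gamma:V\to V$ such that every vector lies in the span of a frame satisfying
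$$\Gamma\Big(\sum_i t_ic_i\Big)=\sum_i t_i^3c_i\qquad\text{for all }t.$$
We call such a frame a *$\Gamma$-frame*.

For matrices, $\Gamma(X)=XX^\top X$ and $c_i=u_iv_i^\top$. In general, write $\Gamma(\cdot,\cdot,\cdot)$ for the symmetric trilinear map of $\Gamma$, and set
$$\Gamma_x=\Gamma(x,x,\cdot),\qquad x^{[2j+1]}=\Gamma_x^jx,\qquad N_\kappa(x)=p_\kappa(\Gamma_x)\,x .$$
On the span of a $\Gamma$-frame, $x\mapsto x^{[2j+1]}$ and $N_\kappa$ act coordinatewise, by $t^{2j+1}$ and $n_\kappa(t)$.

## 4 Main Results

### 4.1 Rigidity of Newton–Schulz

**Theorem 1 (Rigidity).** The following are equivalent.

- (a) $V$ has a $\kappa$-Newton–Schulz map for some $\kappa\ge1$.
- (b) $V$ has a superlinear dualizing map of degree at most three.
- (c) $V$ is a Newton–Schulz space.

When they hold, $\Gamma$ is determined by the norm and the inner product:
$$\Gamma(x)=3\,\nabla\!\int_0^\infty s\,\operatorname{dist}(x,sK)^2\,ds,\tag{2}$$
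where the distance is Euclidean. For every $\kappa$, the unique $\kappa$-Newton–Schulz map is $N_\kappa$. The unique map in (b) is $N_1$.

**Discussion of Theorem 1.** The order of $N_\kappa$ is exactly $\kappa+1$. Hence no norm and no map of that degree satisfy (1) with a larger exponent. Even for matrices, uniqueness holds among all odd polynomial maps of the entries, with no equivariance assumed.

Condition (b) gives a lower bound. If $V$ is not a Newton–Schulz space and $N$ is a cubic dualizing map, then there are an input $x$ and $\theta>0$ with
$$\|N^q(x)-P(x)\|\ge\theta^q\quad\text{for infinitely many }q.$$
Such inputs exist in every neighborhood of $0$, so a smaller pre-scaling factor does not help.

### 4.2 Classification

We define two kinds of blocks. Appendix C verifies that both formulas give norms.

**Eikonal blocks.** Let $\Phi$ be a homogeneous quartic with $|\nabla\Phi(x)|^2=16|x|^6$. Set
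$$\|x\|^2=\tfrac12\Big(|x|^2+\sqrt{\tfrac12\big(|x|^4+\Phi(x)\big)}\Big).\tag{3}$$
The choice $\Phi=|x|^4$ gives the Euclidean norm.

**Cartan blocks.** Let $\mathfrak g=\mathfrak k\oplus\mathfrak p$ be a Cartan decomposition of a noncompact simple real Lie algebra. Let $H$ be the connected isotropy group acting on $\mathfrak p$, let $\mathfrak a\subset\mathfrak p$ be maximal abelian, and let $\mathcal W$ be the restricted Weyl group. We require an orthonormal basis $c_1,\dots,c_r$ of a subspace $A$, with $r\ge3$, in one of two situations.

- $(V,A)=(\mathfrak p\oplus\mathbb R,\mathfrak a\oplus\mathbb R)$, with trivial action on $\mathbb R$, and $\mathcal W$ consists of all permutations of the basis (type $A_{r-1}$).
- $(V,A)=(\mathfrak p,\mathfrak a)$, and $\mathcal W$ consists of all signed permutations (type $B_r$), or of those with an even number of sign changes (type $D_r$).

The norm is the $H$-invariant function that equals $\max_i|t_i|$ at $\sum_i t_ic_i$. We call $r$ the *rank*. Cartan's list of real simple Lie algebras (Helgason, 1978, Ch. X) gives Table 1.

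**Table 1: Cartan blocks.** The first four rows are ten matrix families. They carry the operator norm and $\Gamma(X)=XX^*X$.

| Space | Lie algebra | Rank |
|---|---|---|
| $m\times n$ matrices over $\mathbb R,\mathbb C,\mathbb H$ | $\mathfrak{so}(m,n),\ \mathfrak{su}(m,n),\ \mathfrak{sp}(m,n)$ | $\min(m,n)$ |
| Hermitian $n\times n$ over $\mathbb R,\mathbb C,\mathbb H$ | $\mathfrak{sl}_n(\mathbb R),\ \mathfrak{sl}_n(\mathbb C),\ \mathfrak{sl}_n(\mathbb H)$ | $n$ |
| Antisymmetric $n\times n$ over $\mathbb R,\mathbb C$ | $\mathfrak{so}_n(\mathbb C),\ \mathfrak{so}^*(2n)$ | $\lfloor n/2\rfloor$ |
| Complex symmetric, quaternionic skew-Hermitian $n\times n$ | $\mathfrak{sp}_{2n}(\mathbb R),\ \mathfrak{sp}_{2n}(\mathbb C)$ | $n$ |
| Hermitian $3\times3$ over the octonions (dimension 27) | $\mathfrak e_{6(-26)}$ | 3 |
| Its complexification (real dimension 54) | $\mathfrak e_{7(-25)}$ | 3 |
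| Traceless Hermitian $4\times4$ over $\mathbb H$ (dimension 27), normed by the sum of the two largest eigenvalues | $\mathfrak{sl}_4(\mathbb H)$, via $A_3=D_3$ | 3 |

**Theorem 2 (Classification).** $V$ is a Newton–Schulz space if and only if it is an orthogonal sum $V_1\oplus\dots\oplus V_k$ with
$$\|x_1+\dots+x_k\|=\max_j\|x_j\|,$$
where each $V_j$, after rescaling its inner product, is an eikonal block or a Cartan block.

**Discussion of Theorem 2.** Sign descent, row-normalized descent and layerwise Muon all belong to the list. Eikonal blocks are within a factor $\sqrt2$ of a Euclidean norm, and the exceptional blocks are within $\sqrt3$. Hence every block that is far from Euclidean is a matrix space on which the ordinary Newton–Schulz step already acts.

### 4.3 Convergence of Muon in Newton–Schulz spaces

Scale the inner product so that $\|x\|\le|x|\le\sqrt r\,\|x\|$. For $m\times n$ matrices, $r=\min(m,n)$. Assume that
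$$\|\nabla f(W)-\nabla f(W')\|_*\le L\|W-W'\|,\qquad f(W_0)-\inf f\le D.$$
Let $G_t$ be a conditionally unbiased estimate of $\nabla f(W_{t-1})$ with Euclidean variance at most $\sigma^2/B$. Starting from $M_0=0$, and reading $0/0$ as $0$, run
$$M_t=\beta M_{t-1}+G_t,\qquad W_t=W_{t-1}-\eta\,N_\kappa^q\big(M_t/|M_t|\big).$$

**Theorem 3 (Convergence).** Let $V$ be a Newton–Schulz space and $(\kappa+1)^q\ge r^2$. Choose $1-\beta=\min\{1,\sqrt{LDB/(r\sigma^2T)}\}$ and $\eta=\sqrt{(1-\beta)D/(LT)}$. Then
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(W_{t-1})\|_*=\mathcal O\left(\sqrt{\frac{LD}{T}}+\sigma\sqrt{\frac{r}{BT}}+\Big(\frac{r\sigma^2LD}{BT}\Big)^{1/4}\right),$$
with an absolute constant.

**Discussion of Theorem 3.** Once frames are available, the proof is the usual descent argument, with the tuning of Kim and Oh. We include it to confirm that every listed geometry supports the optimization guarantee.

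### 4.4 Proof Sketch for Theorem 1

A dualizing map preserves steepest-descent directions. It therefore preserves the span of the normal cone of each exposed face of $K$. By induction on the dimension, a vector has a frame unless it lies in a full-dimensional normal cone. Fast convergence leaves only finitely many such cones.

If these cones cover $V$, then $K$ is a polytope, and its planar sections force it to be a box. Otherwise an open set of vectors has frames. The identities satisfied by odd powers are polynomial, so they extend from this set to all of $V$. The spectral theorem then gives a frame for every vector. Details are in Appendix B.

### 4.5 Proof Sketch for Theorem 2

Euclidean projection onto $sK$ clips singular values at $s$. This makes every odd power a gradient map. The vectors with given generic singular values then form a manifold on which the frame vectors are parallel normal fields.

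Differentiating the cubing identity shows that each focal hyperplane is one of $t_i=0$ or $t_i=\pm t_j$. So the manifold is isoparametric, and its reflection group consists of signed permutations. The theorems of Terng, Cartan and Thorbergsson complete the argument. Details are in Appendix C.

## 5 Examples

**Clifford norms.** Let $E_0,\dots,E_m$ be symmetric matrices with $E_iE_j+E_jE_i=2\delta_{ij}I$. Put $s(x)=\sum_i\langle E_ix,x\rangle^2$ and $\Phi=2s-|x|^4$. Since $\langle E_ix,E_jx\rangle=\delta_{ij}|x|^2$,
$$|\nabla\Phi|^2=64s|x|^2-64s|x|^2+16|x|^6=16|x|^6 .$$
We obtain the norm and iteration
$$\|x\|^2=\frac{|x|^2+\sqrt{s(x)}}2,\qquad N_1(x)=\frac32x-\frac14\Big(|x|^2x+\sum_i\langle E_ix,x\rangle E_ix\Big).$$

Take $m=3$ on $\mathbb R^{8k}$ with $k\ge2$. The regular level sets of $\Phi$ on the sphere are then not orbits of any orthogonal group (Ozeki and Takeuchi, 1975; Ferus, Karcher and Münzner, 1981). These level sets are the sets of vectors with given singular values. Newton–Schulz thus converges doubly exponentially here, although no symmetry group acts transitively on them.

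**Excluded norms.**

**Corollary 1.** With the standard inner product, none of the following is a Newton–Schulz space:

1. matrices with the Schatten-$p$ norm, for $1<p<\infty$, $p\ne2$ and $\min(m,n)\ge2$;
2. upper triangular $n\times n$ matrices with the operator norm, for $n\ge2$;
3. real filters of length at least three with the convolution norm $\max_{|z|=1}|\sum_jw_jz^j|$;
4. matrices with the nuclear norm, for $\min(m,n)\ge3$;
5. real tensors of order at least three, with all dimensions at least two, under the tensor spectral norm.

The proof is in Appendix D. The next two examples show that the hypotheses of Theorem 1 are needed.

**The rate condition cannot be dropped.** Take unit vectors $c_1,c_2$ in the plane with a small nonzero inner product, and let $\|x\|=\max_i|\langle x,c_i\rangle|$. For $x=x_1c_1+x_2c_2$, define
$$N(x)_i=\tfrac12x_i\big(3-\langle x,c_i\rangle^2\big).$$
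This small perturbation of $n_1$ preserves signs on $[-1.1,1.1]^2$. Each nonzero $|x_i|$ grows until it enters $[0.9,1.1]$ and then stays there, after which the map is a contraction. The limit satisfies $\langle x,c_i\rangle=\operatorname{sgn}x_i$ for every nonzero $x_i$, so $N$ is dualizing. The vertices of $K$ have different lengths, so this is not a Newton–Schulz space (Lemma 8).

**Exceptional inputs cannot be discarded.** For the $\ell_1$ norm, let $N(x)_i=x_i\big(\frac32(1-|x|^2)+x_i^2\big)$. This map preserves the Euclidean unit ball, the signs, and the order of the magnitudes. If one magnitude is strictly largest, it stays bounded away from zero and the ratios of the others to it decay geometrically. The orbit then converges to the correct vertex, where $DN=0$.

On a three-way tie, however, the limit has norm $3/\sqrt7>1$. Near such ties the iteration loses the bound on the update norm that the descent argument uses.

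## 6 Conclusion

The error bound behind the analysis of Kim and Oh determines the iteration and restricts the norm to an explicit list. It extends to the matrix families, exceptional spaces and eikonal norms of Theorem 2, and to no other norm. Our results concern exact limits of one repeated map on the parameter space. They do not cover constant-factor approximations, coefficients that change between steps, or auxiliary variables. We also leave open which norms admit superlinear maps of higher degree that fall short of order $\kappa+1$.

## Appendix A: Basic Facts

*Proof of Proposition 1.* The polynomial $p_\kappa$ agrees with $\lambda^{-1/2}$ through order $\kappa$ at $1$. So $n_\kappa(1)=1$, and $n_\kappa'$ has zeros of order at least $\kappa$ at $\pm1$. Its degree is $2\kappa$, which gives the formula for $n_\kappa'$.

Put $u=1-t^2$ and $\phi(u)=1-n_\kappa(t)^2$. Then $\phi'(u)=a_\kappa u^\kappa p_\kappa(1-u)$ has nonnegative coefficients, while $\phi(0)=0$ and $\phi(1)=1$. Hence $0\le\phi(u)\le u^{\kappa+1}$ on $[0,1]$. Iterate, and use $1-y\le1-y^2$ on $[0,1]$. ∎

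**Lemma 1 (Interpolation).** Let $g$ be a polynomial of degree at most $2\kappa+1$ on $\mathbb R^d$. If its derivatives of orders $0,\dots,\kappa$ vanish on $\{\pm1\}^d$, then $g=0$.

*Proof.* Write $g=\sum_{|\alpha|\le\kappa}g_\alpha(x)\prod_i(x_i^2-1)^{\alpha_i}$, where each $g_\alpha$ has degree at most one in each variable. Suppose $j$ is the least $|\alpha|$ with $g_\alpha\ne0$. Near a sign vector $e$, the functions $y_i=x_i^2-1$ are local coordinates, and the order-$j$ term of $g$ is $\sum_{|\alpha|=j}g_\alpha(e)y^\alpha$. So these $g_\alpha$ vanish on $\{\pm1\}^d$, and hence identically. This is a contradiction. ∎

**Lemma 2 (Clipping and gradients).** Let $x=\sum_it_ic_i$ in a $\Gamma$-frame of a Newton–Schulz space. The Euclidean projection of $x$ onto $sK$ is
$$y=\sum_i\operatorname{sgn}(t_i)\min(|t_i|,s)\,c_i.$$
Formula (2) holds. For $j\ge1$, the polynomial $Q_j(x)=\langle x,x^{[2j-1]}\rangle$ satisfies $\nabla Q_j=2j\,x^{[2j-1]}$.

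*Proof.* The frame identities give $y\in sK$ and $\langle x-y,y\rangle=s\|x-y\|_*$. These conditions characterize the projection. Hence $\nabla\frac12\operatorname{dist}(x,sK)^2=x-y$.

For $t\ge0$ and $j\ge2$,
$$t^{2j-1}=(2j-1)(2j-2)\int_0^\infty s^{2j-3}(t-s)_+\,ds .$$
So $x^{[2j-1]}$ is the gradient of $(2j-1)(j-1)\int_0^\infty s^{2j-3}\operatorname{dist}(x,sK)^2\,ds$. The case $j=2$ is (2). This potential is homogeneous of degree $2j$, so it equals $Q_j/(2j)$ by Euler's identity. The case $j=1$ is immediate. ∎

## Appendix B: Proof of Theorem 1

Assume (c), and let $x=\sum_it_ic_i\in K$. By Proposition 1, $N_\kappa^q(x)$ converges doubly exponentially to $\sum_i\operatorname{sgn}(t_i)c_i\in F(x)$, and (1) holds with $C=2^{\kappa+1}$. This proves (a) for every $\kappa$, and (b). Lemma 2 shows that $\Gamma$ is unique.

For the rest of this appendix, $N$ is a map as in (a) or (b). In case (b), set $\kappa=1$. We must prove (c) and $N=N_\kappa$.

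### B.1 Invariant subspaces

For $x\ne0$, define
$$C(x)=\{y:F(y)\supseteq F(x)\},\qquad U(x)=\operatorname{span}C(x).$$
The set $C(x)$ is an intersection of normal cones of $K$. It is a closed convex cone containing $x$.

**Lemma 3 (Restriction).**

1. Let $U$ be a subspace with $N(U)\subseteq U$. Then $K\cap U$ is the orthogonal projection of $K$ onto $U$, and the dual norm of $U$ is the restriction of $\|\cdot\|_*$. The map $N|_U$ satisfies the same hypothesis as $N$.
2. Every $U(x)$ is invariant under $N$.

*Proof.* (1) For $y\in U\cap\Omega$ we have $P(y)\in U\cap F(y)$. So $K$ and $K\cap U$ have the same support function on $U$. All the claims follow.

(2) Choose an open neighborhood $\Omega'\subseteq\Omega$ of $0$ with $N(\Omega')\subseteq\Omega$. If $\|\cdot\|_*$ is differentiable at $y\in\Omega'$, its gradient there is $P(y)=P(N(y))\in F(N(y))$.

For any $y\in\Omega'$, the set $F(y)$ is the closed convex hull of limits of gradients at points tending to $y$ (Rockafellar, 1970, Theorem 25.6). The map $F$ has a closed graph and convex values, so $F(y)\subseteq F(N(y))$. Thus $N$ maps $C(x)\cap\Omega'$ into $C(x)$. This set has nonempty interior in $U(x)$, and $N$ is polynomial. Therefore $N(U(x))\subseteq U(x)$. ∎

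### B.2 Vertices

Call $e\in K$ a *vertex* if its normal cone $C_e=\{y:e\in F(y)\}$ has nonempty interior. For $y\in\operatorname{int}C_e$ we have $F(y)=\{e\}$.

The space $U(x)$ is orthogonal to all differences of points of $F(x)$. Hence $U(x)=V$ implies that $x\in C_e$ for some vertex $e$.

**Lemma 4 (Behavior at vertices).** Every vertex $e$ is fixed by $N$. In case (a), $N(e+y)=e+\mathcal O(|y|^{\kappa+1})$. In case (b), $DN(e)$ is nilpotent. In both cases there are finitely many vertices.

*Proof.* We have $P=e$ on the nonempty open set $O=\operatorname{int}C_e\cap\operatorname{int}\Omega$. By continuity, $N(e)=e$.

*Case (a).* Since $e\in K$ is fixed, $e=P(e)\in F(e)$, so $e\in C_e$. For $z\in O$ and $0<s\le1$, the point $e+s(z-e)$ lies in $K\cap\operatorname{int}C_e$. By (1), its image is $e+\mathcal O(s^{\kappa+1})$. The Taylor terms of orders $1,\dots,\kappa$ at $e$ therefore vanish on the open set $O-e$, and hence identically.

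*Case (b).* We first show that $DN(0)$ is invertible. Let $c$ be an exposed point of the dual unit ball. Some point of $F(c)$ has normal cone $\mathbb R_+c$, so $U(c)=\mathbb Rc$. On this invariant line, $0$ is not attracting, so $c$ is an eigenvector of $DN(0)$ with eigenvalue of modulus at least one. The exposed points span $V$, which proves invertibility.

Suppose $J=DN(e)$ is not nilpotent. Split $V=V_0\oplus V_1$ into invariant subspaces, with $J$ nilpotent on $V_0$ and invertible on $V_1\ne0$. Choose $\theta>0$ and norms on these subspaces such that
$$|Jv|_1\ge4\theta|v|_1\ \text{ on }V_1,\qquad|Jv|_0\le\theta|v|_0\ \text{ on }V_0.$$
Use their maximum as a norm on $V$. Take a closed ball $\mathcal B$ around $e$ on which $N-J$ is $\theta$-Lipschitz.

If two points of $\mathcal B$ differ by $v=v_0+v_1$ with $|v_0|_0\le|v_1|_1$, their images differ by some $v'$ with
$$|v'_1|_1\ge3\theta|v_1|_1,\qquad|v'_0|_0\le2\theta|v_1|_1 .$$
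Consider two orbits that remain in $\mathcal B$ and start with a nonzero difference in $V_1$. By induction, they stay at least a constant times $(3\theta)^q$ apart.

The relatively closed sets $O_j=\{y\in O:N^q(y)\in\mathcal B\text{ for all }q\ge j\}$ cover $O$. By Baire's theorem, some $O_j$ has interior. The Jacobian determinant of $N^j$ is a nonzero polynomial, so $N^j(O_j)$ has interior too. It therefore contains two points whose difference is a nonzero vector of $V_1$. Both orbits remain in $\mathcal B$ and tend to $e$ faster than every geometric sequence. This contradicts the previous paragraph.

*Finiteness.* In both cases, each vertex is a nondegenerate zero of the polynomial map $N-\mathrm{id}$. Bézout's theorem bounds the number of such zeros. ∎

### B.3 Polytopes

**Lemma 5 (Polytopes are boxes).** If $K$ is a polytope, then $K=\{\sum_it_ic_i:|t_i|\le1\}$ for an orthogonal basis $(c_i)$, and $N$ acts coordinatewise by $n_\kappa$.

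*Proof.* For $d=1$, this follows from Lemmas 4 and 1.

**Step 1: for $d=2$, $K$ is a rectangle.**

*Case (a).* Write two linearly independent vertices as $u\pm v$. By Lemma 4, $N$ agrees through order $\kappa$ at the four points $\pm u\pm v$ with the map
$$su+tv\mapsto n_\kappa(s)u+n_\kappa(t)v.$$
By Lemma 1, the two maps are equal. So $P(su+tv)=\operatorname{sgn}(s)u+\operatorname{sgn}(t)v$ for small $s,t$. Every vertex is the value of $P$ on an open set, so $K$ has no other vertices. Letting $t\to0^\pm$ with $s>0$ shows that $u\pm v\in F(u)$. Hence $\langle u,v\rangle=0$.

*Case (b).* The normal line of each edge is invariant by Lemma 3. It meets that edge at a point $c$, and $N(tc)=n_1(t)c$ by the case $d=1$. These lines span the plane, so $N=(3\,\mathrm{id}-\Gamma)/2$ with $\Gamma$ a homogeneous cubic.

Each vertex $e$ then satisfies $\Gamma(e)=e$ and $N(te)=n_1(t)e$. By Lemma 4, $e$ is attracting, so its basin is open. The basin contains $te$ for small $t>0$, so $e\in\operatorname{int}C_e$. In particular, $\mathbb Re$ is not the normal line of an edge.

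If $K$ has $2k$ vertices, we have found $2k$ distinct lines on which the binary quartic $\det(x,\Gamma(x))$ vanishes. This quartic is not zero: otherwise every line would be invariant, and $P$ could not equal a vertex on an open set. Hence $k=2$.

Use the points $c_1,c_2$ of two adjacent edges as a basis. Then $K=\{|\ell_1|\le1,\ |\ell_2|\le1\}$, where
$$\ell_1=x_1+ax_2,\quad\ell_2=bx_1+x_2,\qquad a=\frac{\langle c_1,c_2\rangle}{|c_1|^2},\quad b=\frac{\langle c_1,c_2\rangle}{|c_2|^2}.$$
The axes are invariant, so $\Gamma(x)_i=x_ig_i(x)$ for quadratic forms $g_i$. Both $g_i$ and $\ell_i^2$ equal $1$ at $c_i$ and at the vertices. These points lie on three distinct lines, so $g_i=\ell_i^2$.

Consider the vertex with $(\ell_1,\ell_2)=(1,s)$, where $s=\pm1$. There,
$$x_1=\frac{1-as}{1-ab},\qquad sx_2=\frac{1-bs}{1-ab},\qquad DN=I-\begin{pmatrix}x_1&0\\0&sx_2\end{pmatrix}\begin{pmatrix}1&a\\b&1\end{pmatrix}.$$
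A nilpotent matrix has trace zero, so $2-s(a+b)=2(1-ab)$ for both signs. Adding the two equations gives $ab=0$. Thus $c_1\perp c_2$.

**Step 2: $K$ is a box.** Take two facets meeting in a face of dimension $d-2$. Their normals span a plane of the form $U(x)$. By Lemma 3 and Step 1, the projection of $K$ onto this plane is a rectangle. The two facets project to adjacent edges, so their normals are orthogonal.

Fix a facet with normal $\nu$. Within its hyperplane, it is cut out by the inequalities of the adjacent facets, whose normals are orthogonal to $\nu$. So moving any point of $K$ along $\nu$ to this hyperplane lands in the facet. The same holds for the opposite facet. Thus $K$ is a right prism with axis $\nu$, and every facet normal is parallel or orthogonal to $\nu$. Since the facet was arbitrary, $K$ is a box.

**Step 3: the map.** In case (a), apply Lemmas 4 and 1 to $N(x)_i-n_\kappa(x_i)$.

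In case (b), every nonzero coordinate subspace has the form $U(x)$ and is invariant. The axes give $DN(0)=\frac32I$. Hence $N(x)_i-n_1(x_i)=x_ig_i(x)$ for a quadratic form $g_i$. Every nonzero point of $\{0,\pm1\}^d$ is a vertex of a coordinate section, so it is fixed. Thus $g_i$ vanishes on the grid $\{x\in\{0,\pm1\}^d:x_i=1\}$. Having degree two, it vanishes on the hyperplane $x_i=1$, and by homogeneity everywhere. ∎

### B.4 Induction on the dimension

The coefficient of $t^3$ in $n_\kappa$ is $-\kappa a_\kappa/3\ne0$. Define $\Gamma$ as the cubic part of $N$ divided by this number. Call a vector *good* if it lies in the span of a frame on which $N$ acts coordinatewise by $n_\kappa$. Such a frame is a $\Gamma$-frame. It suffices to show that every vector is good.

We argue by induction on $d$, starting from Lemma 5 for $d=1$. By Lemma 3 and the induction hypothesis, $x$ is good whenever $U(x)\ne V$. So every vector outside the finitely many closed cones $C_e$ is good.

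If these cones cover $V$, then $K$ has the same support function as the convex hull of its vertices. It is then a polytope, and Lemma 5 applies.

Otherwise the good vectors contain a nonempty open set. Every good vector satisfies, for all odd $i,j,k\ge1$,
$$\Gamma(x^{[i]},x^{[j]},x^{[k]})=x^{[i+j+k]},\qquad\langle x^{[i+2]},x^{[j]}\rangle=\langle x^{[i]},x^{[j+2]}\rangle,\qquad N(x)=p_\kappa(\Gamma_x)x.\tag{4}$$
These identities are polynomial in $x$, so they hold on all of $V$.

Fix $x\ne0$, and let $A_x$ be the span of its odd powers. By the second identity, $\Gamma_x$ is self-adjoint on $A_x$, and $x$ is a cyclic vector for it. So $x=\sum_ix_i$, where the $x_i$ form an orthogonal eigenbasis of $A_x$ with distinct eigenvalues $\lambda_i$.

For every polynomial $g$, the first identity gives $\Gamma(g(\Gamma_x)x)=\Gamma_x\,g(\Gamma_x)^3x$. Choosing $g$ by interpolation and using the third identity, we get
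$$\Gamma\Big(\sum_is_ix_i\Big)=\sum_i\lambda_is_i^3x_i,\qquad N\Big(\sum_is_ix_i\Big)=\sum_is_i\,p_\kappa(\lambda_is_i^2)\,x_i .$$
If $\lambda_i\le0$, then $p_\kappa(\lambda_is^2)\ge a_\kappa>1$, and every nonzero multiple of $x_i$ has a divergent orbit. Hence $\lambda_i>0$.

Put $c_i=x_i/\sqrt{\lambda_i}$. In this basis, $N$ acts coordinatewise by $n_\kappa$. For small $t$ we have $P(\sum_it_ic_i)=\sum_i\operatorname{sgn}(t_i)c_i$, so
$$\Big\|\sum_it_ic_i\Big\|_*=\sum_i|t_i||c_i|^2.$$
Since $A_x$ is invariant, Lemma 3 gives $\|\sum_it_ic_i\|=\max_i|t_i|$. Thus $x$ is good. ∎

## Appendix C: Proof of Theorem 2

### C.1 Cited results

A connected submanifold of Euclidean space is *isoparametric* if its normal bundle is flat and its principal curvatures along parallel normal fields are constant. Let $\mathcal M$ be a compact one, and let $x\in\mathcal M$. In our application, the affine normal space $A$ at $x$ and all its focal hyperplanes pass through the origin. We state the results in that setting.

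- **(I1)** The reflections of $A$ in the focal hyperplanes generate a finite group $\mathcal W$, and $\mathcal Wx\subseteq\mathcal M$.
- **(I2)** There is an orthogonal splitting $V=Y_0\oplus Y_1\oplus\dots\oplus Y_l$ with $\mathcal M=\{x_0\}\times\mathcal M_1\times\dots\times\mathcal M_l$. Here $Y_0$ is the fixed space of $\mathcal W$. Each $\mathcal M_j$ is full, irreducible and isoparametric in $Y_j$. Their normal spaces are the nontrivial irreducible components of $A$ under $\mathcal W$.
- **(I3)** If $\mathcal M_j$ has codimension at least three, or has reflection group $A_2$, then it is a principal orbit of the isotropy representation of an irreducible symmetric space. Its normal space is then a maximal abelian subspace, its reflection group is the restricted Weyl group, and its parallel normal fields are equivariant.

For (I1), (I2) and the last sentence of (I3), see Terng (1985) and Palais and Terng (1988, Chs. 5–6). The first sentence of (I3) is due to Thorbergsson (1991), and to Cartan (1939) for $A_2$.

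We also use three facts about Cartan decompositions.

- Every $H$-orbit in $\mathfrak p$ meets $\mathfrak a$ in a $\mathcal W$-orbit.
- Every $\mathcal W$-invariant polynomial on $\mathfrak a$ extends to an $H$-invariant polynomial on $\mathfrak p$ (Chevalley; see Helgason, 1984, Ch. II).
- For $y\in\mathfrak a$, the orthogonal projection of $Hy$ onto $\mathfrak a$ is $\operatorname{conv}(\mathcal Wy)$ (Kostant, 1973).

### C.2 The listed spaces are Newton–Schulz spaces

Rescaling an inner product preserves frames. In an orthogonal sum with the maximum norm, frames of the summands combine into frames. So it is enough to treat one block.

We use the following observation. Orthonormal vectors with $\|\sum_it_ic_i\|=\max_i|t_i|$ and $\|c_i\|_*\le1$ form a frame. Indeed, the triangle inequality bounds the dual norm by $\sum_i|t_i|$, and the sign vector attains this bound.

**Cartan blocks.** The function $\max_{h\in H,\,i}|\langle hy,c_i\rangle|$ is an invariant seminorm. By Kostant's theorem it equals $\max_i|t_i|$ on $A$. So it is the stated norm, and $\|c_i\|_*\le1$.

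Extend $\sum_it_i^4$ to an invariant quartic $Q$, and put $\Gamma=\nabla Q/4$. This gradient is normal to the orbits. At a generic point of $A$ it therefore lies in $A$, and by continuity it does so at every point of $A$. Hence $(hc_i)_i$ is a $\Gamma$-frame for each $h\in H$. The spans of these frames cover $V$.

**Eikonal blocks.** On the unit sphere, $\Phi$ has tangential gradient of squared length $16(1-\Phi^2)$. If $\Phi$ is constant there, then (3) is a multiple of the Euclidean norm, and $\Gamma(x)=\|x\|^2x$ works.

Otherwise the set $\{|\Phi|<1\}$ is dense in the sphere, by analyticity. On this set, $\theta=\frac14\arccos\Phi$ has a gradient of unit length. So $\theta$ is 1-Lipschitz on the sphere, and its gradient curves are arcs of great circles.

Take such a great circle through a point $x$. On an open sector of its plane, $\Phi=|y|^4\cos4\vartheta$ for a suitable polar angle $\vartheta$, and $\nabla\Phi$ lies in the plane. Both statements are polynomial identities, so they hold on the whole plane. Let $c_1,c_2$ be the unit vectors at angles $0$ and $\pi/2$. Then $Q=(3|y|^4+\Phi)/4$ restricts to $t_1^4+t_2^4$, and $\Gamma=\nabla Q/4$ cubes these coordinates. Formula (3) restricts to $\max(|t_1|,|t_2|)$.

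Let $Z=\{c:|c|=1,\ \Phi(c)=1\}$. The spherical distance from $x$ to $Z$ is at least $\theta(x)$ by the Lipschitz bound, and $c_1$ attains it. Hence
$$\|x\|=\cos\theta(x)=\max_{c\in Z}\langle x,c\rangle.$$
By density and homogeneity, (3) is the support function of the symmetric set $Z$. It is therefore a norm, and $\|c_i\|_*\le1$. So $c_1,c_2$ form a $\Gamma$-frame. Limits of these frames cover the remaining vectors.

### C.3 Level sets of the singular values

Now let $V$ be a Newton–Schulz space. In a $\Gamma$-frame for $x$, absorb signs and add the frame vectors whose coefficients have equal modulus. This gives $x=\sum_i\sigma_ic_i$ with $\sigma_1>\sigma_2>\dots>0$. By Vandermonde's determinant, these $c_i$ span the space $A_x$ of odd powers of $x$.

In this appendix, let $r=\max_x\dim A_x$, and call $x$ *regular* if $\dim A_x=r$. Regular vectors form an open set. On it, $\sigma_i$ and $c_i$ are smooth functions of $x$, because the $\sigma_i^2$ are the simple eigenvalues of $\Gamma_x$ on $A_x$. Put $w_i=|c_i|^2$.

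**Lemma 6 (Gradients of singular values).** On the regular set, $w_i$ is locally constant and $c_i=w_i\nabla\sigma_i$.

*Proof.* By Lemma 2, $c_i$ is a critical point of $|y|^2/2-Q_2(y)/4$, with value $w_i/4$. A function is constant along a smooth curve of critical points, so $w_i$ is locally constant. Differentiating $Q_j=\sum_iw_i\sigma_i^{2j}$ and using Lemma 2 again gives
$$\sum_i\sigma_i^{2j-1}(w_i\nabla\sigma_i-c_i)=0\qquad(j=1,\dots,r).$$
This Vandermonde system is nonsingular. ∎

Fix a regular $x$. Let $\mathcal M$ be the connected component of $x$ in the set of regular vectors with the same $\sigma_1,\dots,\sigma_r$.

**Lemma 7 (Isoparametric level sets).** $\mathcal M$ is a compact isoparametric submanifold, and the $c_i$ are parallel normal fields that span its normal spaces. Every focal hyperplane in $A_x$ is one of $t_i=0$ or $t_i=\pm t_j$.

*Proof.* By Lemma 6, $\mathcal M$ is a submanifold with normal space $A_z$ at $z$. The $\Gamma$-frames of length $r$ form a compact set, so $\mathcal M$ is compact.

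The operators $S_i=Dc_i(z)$ are symmetric, by Lemma 6. They vanish on $A_z$, because small moves within $A_z$ do not change the frame. So their ranges are tangent to $\mathcal M$. Thus the $c_i$ are parallel and the normal bundle is flat. The shape operators are $-S_i$, and they commute by the Ricci equation.

Let $v\ne0$ be a tangent vector with $S_iv=\alpha_iv$ for all $i$. Differentiating $z=\sum_i\sigma_ic_i$ along $v$ gives $\sum_i\alpha_i\sigma_i=1$. Now fix $t$, put $y=\sum_it_ic_i$, and differentiate $\Gamma(y)=\sum_it_i^3c_i$ along $v$:
$$3\Big(\sum_i\alpha_it_i\Big)\Gamma_yv=\Big(\sum_i\alpha_it_i^3\Big)v .$$
So $\sum_i\alpha_it_i=0$ implies $\sum_i\alpha_it_i^3=0$.

If $\alpha_i\alpha_j\ne0$, take $t_i=\alpha_j$, $t_j=-\alpha_i$ and all other coordinates zero. This gives $|\alpha_i|=|\alpha_j|$. If three coefficients were nonzero, the coordinates $\operatorname{sgn}\alpha_i$, $\operatorname{sgn}\alpha_j$, $-2\operatorname{sgn}\alpha_k$ would give $1+1-8=0$.

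Hence $\sum_i\alpha_it_i$ is a multiple of $t_i$ or of $t_i\pm t_j$. The normalization $\sum_i\alpha_i\sigma_i=1$ leaves finitely many possibilities for $\alpha$. By continuity, the principal curvatures along each parallel normal field are constant on $\mathcal M$.

Finally, the map $z\mapsto\sum_it_ic_i(z)$ has derivative $(\sum_i\alpha_it_i)v$ along $v$. So the focal hyperplanes are the kernels of these forms. ∎

Every $y\in V$ lies in some $A_z$ with $z\in\mathcal M$. To see this, take $z$ nearest to $y$; then both $y-z$ and $z$ belong to $A_z$. Therefore
$$V=\bigcup_{z\in\mathcal M}\operatorname{span}\{c_1(z),\dots,c_r(z)\},\qquad|c_i(z)|^2=w_i\ \text{ for all }z\in\mathcal M.\tag{5}$$

### C.4 Identification of the blocks

If $\mathcal M$ is a point, then $K$ is a box by (5), and $V$ is a sum of one-dimensional blocks. Assume from now on that it is not.

**The reflection group.** Consider the finitely many orthogonal reflections $s$ of $A=A_x$ in the hyperplanes $t_i=0$ and $t_i=\pm t_j$. Move $x$ slightly within $A$ so that $sx\ne\pi x$ whenever $\pi\ne s$ is a signed permutation of the coordinates. Define $\mathcal M$ using this $x$.

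If $s$ is a focal reflection, then $sx\in\mathcal M$ by (I1). So $sx$ has the same singular values as $x$, and its coordinates are a signed permutation of those of $x$. By the choice of $x$, the reflection $s$ is itself a signed permutation. In particular, a focal reflection in $t_i=\pm t_j$ exchanges $c_i$ and $\pm c_j$, which forces $w_i=w_j$.

**Splitting.** Join $i$ and $j$ when one of the hyperplanes $t_i=\pm t_j$ is focal. For a component $I$ of this graph, put $A_I=\operatorname{span}\{c_i:i\in I\}$. The group $\mathcal W$ is a product of groups acting on the spaces $A_I$. Grouping the factors in (I2) accordingly, and splitting $Y_0$ among the $A_I$, gives
$$V=\bigoplus_IV_I,\qquad\mathcal M=\prod_I\mathcal M_I.$$
For $i\in I$, the parallel field $c_i$ takes values in $V_I$. By (5),
$$\|y\|=\max_I\|y_I\|,\qquad\Gamma(y)=\sum_I\Gamma(y_I),\qquad\Gamma(V_I)\subseteq V_I.$$
We may therefore assume that the graph is connected. After rescaling the inner product, all $w_i=1$.

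**Rank at most two.** Put $\Phi=4Q_2-3|y|^4$. On the span of each frame,
$$\Phi=t_1^4-6t_1^2t_2^2+t_2^4,$$
with $t_2=0$ if $r=1$. Its gradient $16\,\Gamma(y)-12|y|^2y$ lies in that span. Hence $|\nabla\Phi|^2=16|y|^6$, and (3) equals $\max(|t_1|,|t_2|)$. So $V$ is an eikonal block.

**Rank at least three.** Change the signs of the $c_i$ along a spanning tree of the graph, so that $\mathcal W$ contains all permutations. The reflections among signed permutations are the sign changes of one coordinate and the signed transpositions. So $\mathcal W$ is of type $A_{r-1}$, $D_r$ or $B_r$. In the first case it fixes a line and acts irreducibly on the complement. In the other two it acts irreducibly on $A$.

By (I2) and (I3), $V$ is $\mathfrak p\oplus\mathbb R$ or $\mathfrak p$ respectively, and $\mathcal M=Hx$. Also $c_i(hx)=h\,c_i(x)$. By (5), the norm is $H$-invariant, and it equals $\max_i|t_i|$ on $A$. So $V$ is a Cartan block. ∎

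To read off Table 1, note that the reflection group and the specified type determine the lines $\mathbb Rc_i$, with two ambiguities. In type $A$ one may change the signs of the summands $\mathfrak p$ and $\mathbb R$. In type $D_4$ there are three choices, exchanged by the triality automorphisms of $\mathfrak{so}(4,4)$ or $\mathfrak{so}_8(\mathbb C)$. In both cases the choices give isometric spaces.

## Appendix D: Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Let $x=\sum_it_ic_i$ with $|x|=1$, and put $k=(\kappa+1)^q$. Then
$$|t_i|\le1,\qquad\|x\|_*\ge1,\qquad\sum_i|c_i|^2=\Big|\sum_ic_i\Big|^2\le r.$$
Proposition 1 gives $\|N_\kappa^q(x)\|\le1$ and
$$\|x\|_*-\langle x,N_\kappa^q(x)\rangle\le r\max_{t\ge0}te^{-kt^2}\le\frac r{2\sqrt k}\le\frac12\|x\|_* .$$

Put $\gamma=1-\beta$, $g_t=\nabla f(W_{t-1})$ and $\Delta_t=\gamma M_t-g_t$. Smoothness yields
$$f(W_t)\le f(W_{t-1})-\tfrac\eta2\|g_t\|_*+\tfrac{3\eta}2\|\Delta_t\|_*+\tfrac12L\eta^2 .$$
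Unrolling the momentum gives
$$\Delta_t=-\beta^tg_1+\sum_{s=2}^t\beta^{t-s+1}(g_{s-1}-g_s)+\gamma\sum_{s=1}^t\beta^{t-s}(G_s-g_s).$$
We have $\|g_s-g_{s-1}\|_*\le L\eta$ and $\|\cdot\|_*\le\sqrt r\,|\cdot|$. One exact steepest-descent step from $W_0$ shows that $\|g_1\|_*\le\sqrt{2LD}$. The noise terms are orthogonal in $L^2$. Hence
$$\mathbb E\|\Delta_t\|_*\le\beta^t\sqrt{2LD}+\frac{L\eta}\gamma+\sigma\sqrt{\frac{r\gamma}B}.$$
Summing the descent inequality,
$$\frac1T\sum_{t=1}^T\mathbb E\|g_t\|_*\le\frac{2D}{\eta T}+\frac{4L\eta}\gamma+\frac{3\beta\sqrt{2LD}}{\gamma T}+3\sigma\sqrt{\frac{r\gamma}B}.$$
Substituting $\eta$ and $\gamma$ gives the claim. The third term vanishes when $\gamma=1$. ∎

**Lemma 8 (Two obstructions).** In a Newton–Schulz space:

1. all extreme points of $K$ have the same Euclidean length;
2. if $\|p\|=1$, $\|p\|_*=|p|^2$ and $y\in F(p)$, then $\|2p-y\|\le1$.

*Proof.* (1) Write an extreme point in a frame from (5). All its coordinates must be $\pm1$, so its squared length is $\sum_iw_i$.

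(2) The projection of $y+p$ onto $K$ is $y$. By Lemma 2, a $\Gamma$-frame for $y+p$ spans both $y$ and $p$, and $y_i=\operatorname{sgn}p_i$ whenever $p_i\ne0$. The conditions on $p$ force $p_i\in\{0,\pm1\}$. So each coordinate of $2p-y$ is $p_i$ or $-y_i$. ∎

*Proof of Corollary 1.* Items 1–3 violate the first part of Lemma 8, and items 4–5 violate the second.

1. The norm is strictly convex, so every point of $\partial K$ is extreme. Their Euclidean lengths differ.
2. The identity is extreme and has length $\sqrt n$. A triangular contraction of that length is orthogonal, hence diagonal. But the extreme points must span the space.
3. By Parseval's identity, $|w|\le\|w\|$, with equality only for multiples of monomials. So the signed monomials are extreme, and they are the only points of $K$ of length one. If they were the only extreme points, the norm would be $\ell_1$. But $\|(1,1,-1,0,\dots)\|=\sqrt5$.
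4. Take $p=\frac13\operatorname{diag}(1,1,1,0,\dots)$ and $y=\operatorname{diag}(1,0,\dots)$. Then $\|2p-y\|=5/3$.
5. Write $e_{ijk}=e_i\otimes e_j\otimes e_k$. Take $p=e_{111}$ and $y=e_{111}-e_{122}-e_{212}-e_{221}$. The tensor $y$ is the trilinear form $\operatorname{Re}(z_1z_2z_3)$, so it has norm one and lies in $F(p)$. Evaluating $2p-y$ at three copies of $(e_1+e_2)/\sqrt2$ gives $\sqrt2$. For higher orders, tensor with copies of $e_1$. ∎
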